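\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rspace}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Spectral Sparsification of Simplicial Complexes \\
without Trace Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A simplicial complex can have far more $i$-simplices than are needed to approximate its up Laplacian. Osting, Palande and Wang, extending work of Spielman and Srivastava on graphs, showed that $O(n\log n/\epsilon^2)$ of them, drawn according to generalized effective resistance, give a $(1\pm\epsilon)$-approximation, where $n$ is the number of $(i-1)$-simplices. The difficult step in their proof is a concentration theorem for random matrices, which they cite.

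We give a short proof of the full theorem that includes this step. The sampled vectors are distributed greedily among $O(\log n)$ positive definite matrices, in such a way that the product of the associated quadratic forms has constant expectation. Markov's inequality and the formula for the inverse of a rank-one update then suffice. No matrix exponentials, high moments or trace inequalities are used.
\end{abstract}

\section{Introduction}

Much of what can be learned from a network is encoded in the spectrum of its Laplacian. When objects interact in groups, the network is naturally replaced by a simplicial complex, and the graph Laplacian by the up Laplacians of the complex~\cite{HJ}. In both settings computation becomes cheaper if most of the data can be discarded with little effect on the spectrum.

\para{Sparsification of graphs and simplicial complexes.}
Spielman and Srivastava~\cite{SS} showed that, for graphs, this can be done by sampling edges according to effective resistance. Osting, Palande and Wang~\cite[Theorem~3.1]{OPW} extended the result to simplices of any fixed dimension and applied it to clustering and label propagation. Both proofs reduce the problem to a sum of independent rank-one matrices and then invoke a theorem of Rudelson and Vershynin~\cite{RV}. That theorem rests on Rudelson's inequality for random signs~\cite{Rudelson}, which is derived from the noncommutative Khintchine inequality~\cite{LP}.

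\para{Concentration of random matrices.}
Several easier routes to the required estimate are now known. One is to bound the expected trace of a matrix exponential. Ahlswede and Winter~\cite{AW} and Oliveira~\cite{Oliveira} do so with the Golden--Thompson inequality (see~\cite{KM} for a recent derivation), and Tropp~\cite{TroppUser} with Lieb's concavity theorem. Mackey et al.~\cite{MJCFT} replace these tools by an exchangeable pair, a mean value trace inequality and a differential inequality. Tropp's elementary approach~\cite{TroppElem}, followed in the recent text~\cite{BSiSt}, combines symmetrization with a recursion for trace moments of logarithmic order, based on a trace version of the arithmetic--geometric mean inequality. All of these arguments replace the norm by the trace of a rapidly growing matrix function, and then need a trace inequality to deal with noncommuting factors.

\para{Barrier methods.}
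Batson, Spielman and Srivastava~\cite{BSS} control eigenvalues with a lighter tool: they follow the inverse of a positive definite matrix, called a barrier, through rank-one updates. Srivastava and Vershynin~\cite{SV} apply this method to independent samples, under a regularity assumption that resistance sampling does not satisfy with uniform constants. Lee and Sun~\cite{LS} and Cohen, Musco and Pachocki~\cite[Section~4]{CMP} let the sampling probabilities depend on the barrier, and so analyze different algorithms. Our treatment of a single barrier is closest to~\cite{CMP}, where quadratic forms in the inverse are controlled in expectation, and to~\cite{Walk}, where a small rank-one correction offsets the expected effect of a random step on the inverse.

\para{Contributions.}
We show that a barrier argument proves the theorem of~\cite{OPW} with no change to the algorithm.
\begin{itemize}
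\item We prove the theorem for the same range of $\epsilon$ and the same success probability, with an explicit value for its absolute constant; see Theorem~\ref{thm:main}. The normalization is that of~\cite{SS} and the reduction to random signs is that of~\cite{Rudelson}. Both are written out.
\item We give a half-page proof of the inequality for random signs, which is where the difficulty lies; see Proposition~\ref{prop:signs}. The idea is to keep several barriers and to update only one at a time, so that the product of their quadratic forms is a martingale. To our knowledge this argument is new. It needs only the Cauchy--Schwarz and Markov inequalities and one identity that is checked by multiplying out.
\end{itemize}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:algorithm} deduces the theorem from the inequality for random signs, and Section~\ref{sec:signs}, which can be read on its own, proves that inequality. Section~\ref{sec:discussion} discusses the limits of the method.

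\section{Background}
\label{sec:background}

\para{Simplicial complexes and the up Laplacian.}
Let $K$ be a finite oriented simplicial complex in which each simplex $f$ has a weight $w_f>0$. Fix $1\le i\le\dim K$, and let $n=n_{i-1}$ be the number of $(i-1)$-simplices. The boundary of an $i$-simplex $f$ is a nonzero vector $d_f\in\Rspace^n$, whose entries are $\pm1$ on the $(i-1)$-faces of $f$, according to orientation, and $0$ elsewhere. Let $D_{i-1}$ be the matrix with rows $d_f^T$, and let $W_i$ be the diagonal matrix of weights in dimension $i$. The \emph{up Laplacian} in dimension $i-1$ is $W_{i-1}^{-1}D_{i-1}^TW_iD_{i-1}$. As in~\cite[Section~3]{OPW} we take $W_{i-1}=I$, so that it equals
\[
\Lcal_K=\sum_f w_f\,d_fd_f^T .
\]
Other choices of $W_{i-1}$ are treated in the remark after Theorem~\ref{thm:main}.

\para{Matrices and random signs.}
For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\|X\|$ is the largest absolute value of an eigenvalue of $X$. A \emph{random sign} equals $1$ or $-1$ with equal probability. We write $\log$ for the natural logarithm.

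\section{Sparsification of simplicial complexes}
\label{sec:algorithm}

\para{Sparsification algorithm.}
The \emph{generalized effective resistance} of an $i$-simplex $f$ is $R_f=d_f^T\Lcal_K^+d_f$, where $\Lcal_K^+$ is the pseudoinverse. Algorithm~\ref{alg:sparsify} is the sampling procedure of~\cite{OPW}.

\begin{algorithm}[ht]
\caption{$J=\mathbf{Sparsify}(K,i,q)$}
\label{alg:sparsify}
\KwData{The complex $K$, the dimension $i$ and a number of samples $q$.}
\KwResult{A reweighted subcomplex $J$ with at most $q$ simplices of dimension $i$.}
Start with $J$ equal to the $(i-1)$-skeleton of $K$.\\
Draw $i$-simplices $f_1,\dots,f_q$ independently from the distribution $p_f=w_fR_f/\sum_g w_gR_g$.\\
Each time $f$ is drawn, include it in $J$ and add $w_f/(qp_f)$ to its weight, which starts at $0$.
\end{algorithm}

The up Laplacian of the output in dimension $i-1$ is thus
\[
\Lcal_J=\sum_{j=1}^q\frac{w_{f_j}}{q\,p_{f_j}}\,d_{f_j}d_{f_j}^T .
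\]

\begin{theorem}[{\cite[Theorem~3.1]{OPW}}, with explicit constants]
\label{thm:main}
Let $K$ be a weighted, oriented simplicial complex, let $1\le i\le\dim K$, and suppose that $n=n_{i-1}\ge300$. Let $1/\sqrt n<\epsilon\le1$ and $q=\lceil 9C^2n\log n/\epsilon^2\rceil$, where $C=25$. Then, with probability at least $1/2$, the complex $J=\mathbf{Sparsify}(K,i,q)$ satisfies
\begin{equation}
\label{eq:main}
(1-\epsilon)\Lcal_K\preceq\Lcal_J\preceq(1+\epsilon)\Lcal_K .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Normalization.}
Both Laplacians vanish on the orthogonal complement of the span of the $d_f$. We therefore work in this span, which has dimension $r\le n$ and on which $\Lcal_K$ is positive definite. The vectors $v_f=\Lcal_K^{-1/2}d_f/\sqrt{R_f}$ have length one and satisfy $\sum_f w_fR_f\,v_fv_f^T=I$. Taking traces gives $\sum_f w_fR_f=r$, so $p_f=w_fR_f/r$. Put
\[
P_j=v_{f_j}v_{f_j}^T,\qquad A=\sum_{j=1}^qP_j,\qquad \mu=q/r .
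\]
Then $\Exp A=\mu I$ and $\Lcal_K^{-1/2}\Lcal_J\Lcal_K^{-1/2}=A/\mu$, so \eqref{eq:main} says that $\|A-\mu I\|\le\epsilon\mu$. By Markov's inequality, it is enough to show that $\Delta:=\Exp\|A-\mu I\|$ is at most $\epsilon\mu/2$.

\emph{Random signs.}
Let $(P_j')$ be a copy of $(P_j)$ and let $\sigma_1,\dots,\sigma_q$ be random signs, all independent. Put $Z=\sum_j\sigma_jP_j$. Jensen's inequality, the symmetry of the distribution of $P_j-P_j'$ and the triangle inequality give, in turn,
\[
\Delta\le\Exp\Big\|\sum_j(P_j-P_j')\Big\|
=\Exp\Big\|\sum_j\sigma_j(P_j-P_j')\Big\|\le2\,\Exp\|Z\| .
\]
Let $0<t\le1/4$ and let $b$ be a positive integer. Condition on the samples, and apply Proposition~\ref{prop:signs} below to the signs $(\sigma_j)$ and to $(-\sigma_j)$. It shows that $\|Z\|\le4t\|A\|+b/t$, except with probability at most $2q2^{-b}$. Since $\|Z\|\le q$ always, and $\Exp\|A\|\le\mu+\Delta$, we obtain
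\begin{equation}
\label{eq:Delta}
\Delta\le8t(\mu+\Delta)+2b/t+4q^22^{-b}.
\end{equation}

\emph{Parameters.}
Take $t=\epsilon/40$ and $b=\lceil8\log_2n\rceil\le12\log n$. The hypotheses on $\epsilon$ and $n$ give $q\le5625\,n^2\log n+1\le n^4/2$, so the last term of \eqref{eq:Delta} is at most $1$. Since $\epsilon\le1$ and $\mu\ge5625\log n/\epsilon^2$, it follows that
\[
\frac45\,\Delta\le\frac{\epsilon\mu}5+\frac{81b}{\epsilon}
\le\frac{\epsilon\mu}5+\frac{972\log n}{\epsilon}\le\frac{2\epsilon\mu}5 .
\]
Hence $\Delta\le\epsilon\mu/2$.
\end{proof}

\para{Remark.}
The same proof works for every $C\ge25$, once $n$ is large enough that $q\le n^4/2$. It also covers arbitrary weights $W_{i-1}$, with the same probabilities $p_f$. In that case the up Laplacian is self-adjoint for the inner product $x^TW_{i-1}y$, and its quadratic form in this inner product is $x^TD_{i-1}^TW_iD_{i-1}x$. This form does not involve $W_{i-1}$, so \eqref{eq:main}, read as an inequality of quadratic forms, is unchanged.

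\section{An inequality for random signs}
\label{sec:signs}

The following is a form of Rudelson's inequality~\cite{Rudelson}. Only the proof is claimed as new.

\begin{proposition}
\label{prop:signs}
Let $v_1,\dots,v_q\in\Rspace^r$ be fixed unit vectors, let $P_j=v_jv_j^T$, and let $\sigma_1,\dots,\sigma_q$ be independent random signs. Let $0<t\le1/4$ and let $b$ be a positive integer. Then, with probability at least $1-q2^{-b}$,
\begin{equation}
\label{eq:signs}
\sum_{j=1}^q\sigma_jP_j\preceq4t\sum_{j=1}^qP_j+\frac bt\,I .
\end{equation}
\end{proposition}

\begin{proof}
We maintain symmetric matrices $M_1,\dots,M_b$, all initially equal to $tI$. At step $j=1,\dots,q$, take the first matrix $M$ in this list for which $\ell:=v_j^TMv_j\le2t$, and replace it by
\[
M'=M+\sigma_jMP_jM .
\]
If there is no such matrix, the step \emph{fails} and nothing is changed. The matrices stay positive definite, because $\ell\le1/2$ and, by Cauchy--Schwarz,
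$x^TMP_jMx=(x^TMv_j)^2\le\ell\,x^TMx$ for all $x$.

\emph{Each step fails with probability at most $2^{-b}$.}
For a fixed unit vector $x$, consider
\[
\Phi(x)=\prod_{k=1}^b x^TM_kx .
\]
Step $j$ alters at most one factor, so it changes $\Phi(x)$ by $\sigma_j$ times a function of $\sigma_1,\dots,\sigma_{j-1}$. This change has mean zero. Hence $\Exp\,\Phi(x)=t^b$ at all times. If step $j$ fails, then $\Phi(v_j)>(2t)^b$ just before that step. By Markov's inequality, this has probability at most $2^{-b}$.

\emph{If no step fails, then \eqref{eq:signs} holds.}
Multiplying by $M'$ and using $P_jMP_j=\ell P_j$, one checks the Sherman--Morrison identity
\[
(M')^{-1}=M^{-1}-\frac{\sigma_j}{1+\sigma_j\ell}\,P_j .
\]
Since $0<\ell\le2t\le1/2$, the coefficient satisfies
\[
\frac{\sigma_j}{1+\sigma_j\ell}=\sigma_j-\frac{\ell}{1+\sigma_j\ell}\ge\sigma_j-4t .
\]
The sum $\sum_kM_k^{-1}$ starts at $(b/t)I$. Adding up its $q$ changes, we find that at the end
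\[
0\preceq\sum_{k=1}^bM_k^{-1}\preceq\frac bt\,I-\sum_{j=1}^q(\sigma_j-4t)P_j ,
\]
which is \eqref{eq:signs}. A union bound over the $q$ steps completes the proof.
\end{proof}

\para{Remark.}
The matrix $M_k^{-1}$ is the $k$-th barrier: it records the room left above the signed sum of the $P_j$ assigned to it. A single barrier refuses a given vector with probability at most $1/2$. The barriers are not independent, but the product $\Phi$ shows that all $b$ of them refuse it with probability at most $2^{-b}$, just as if they were. Each barrier costs $I/t$, and this is the source of the logarithm in Theorem~\ref{thm:main}.

\section{Discussion}
\label{sec:discussion}

We have proved the sparsification theorem for up Laplacians without appeal to any result on random matrices. In place of the trace inequalities of earlier proofs, noncommutativity is handled by the identity $PMP=(v^TMv)P$ for $P=vv^T$. Two questions remain.

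\para{Constants and the logarithm.}
We have not optimized $C$, and the matrix Chernoff bound~\cite{TroppUser} gives a better constant and a success probability tending to one. Our union bound runs over the samples, so it produces $\log q$, as in~\cite{RV}. The hypothesis $\epsilon>1/\sqrt n$ of the original theorem is used only to compare $\log q$ with $\log n$. Can a product of barriers recover the Chernoff constants?

\para{Summands of higher rank.}
The proof uses the fact that each simplex contributes a matrix of rank one, so that a single number $\ell$ decides whether an update is safe. Sampling several simplices together would lead to summands $H$ of higher rank. The update $M+\sigma MHM$ still preserves the expectation of $\Phi$. We do not know whether it leads to an equally short proof of the matrix Khintchine inequality for the operator norm.

\end{document}
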